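# A CONVERSE TO THE CONSTRAINED RISK INEQUALITY FOR REAL FUNCTIONALS IN DOMINATED MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained risk inequality of Brown and Low is extended to pairs of priors, and the extension is shown to have a converse. Consider i.i.d. observations from any dominated model, any real functional and any nonnegative function $r$ of the parameter. If $r$ satisfies the inequality at sample size $n$, then for each $N\ge n+2$ one estimator based on $N$ observations has mean squared error at most $C\{N/(N-n)\}^2r(\theta)$ at every $\theta$, where $C$ is absolute. With $n+1$ observations no factor works for all models, while the best factor tends to $1$ as $N/n\to\infty$. We apply this to adaptation, and give versions for other losses and for parameters in finite metric spaces.

*Key words and phrases.* Adaptive estimation, constrained risk inequalities, functional estimation, Loomis–Whitney inequality, superefficiency.

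## 1. Introduction.

Questions about minimaxity, superefficiency and adaptation have a common form. A function $r$ on the parameter space is proposed, and one asks whether some estimator has risk at most $r$ everywhere. The function is constant in a minimax problem, is small at one point in a superefficiency problem, and varies with smoothness in an adaptation problem.

Negative answers often come from the inequality of Brown and Low (1996). If two parameter values are a distance $h$ apart and their likelihood ratio has second moment $I$, then the two mean squared errors obey $h\le\sqrt{IR_0}+\sqrt{R_1}$. This explains the logarithmic cost of adaptation found by Lepskii (1990). Cai and Low (2011) gave a version for two priors, and Duchi and Ruan (2018) gave one for general losses.

Matching positive answers have needed more structure. For linear functionals on convex sets, two-point bounds determine the minimax risk up to constants; see Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Cai and Low (2005) developed the corresponding adaptation theory in Gaussian models. For nonlinear functionals two points need not suffice [Bickel and Ritov (1988)]. Donoho and Liu (1991) also treated general bounded functionals, by a binary search with tests of composite hypotheses. This gives the minimax rate under a regularity condition on the testing errors.

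Our main result, Theorem 2, is that a two-prior form of the Brown–Low inequality decides the question for every function $r$, every real functional and every dominated i.i.d. model. The price is either an arbitrarily small fraction of extra observations (at least two) and a constant factor in risk, or a constant factor in sample size and an arbitrarily small fraction of extra risk. No convexity, smoothness, boundedness or finite dimensionality is assumed. We know of no earlier converse of this generality.

Section 2 gives the inequality, which is elementary. Section 3 proves the converse and shows that neither price can be removed. Section 4 deduces a criterion for adaptation, and Section 5 treats other losses and parameter spaces.

## 2. A constrained risk inequality for two priors.

Let $X$ have density $f_\theta$, $\theta\in\Theta$, with respect to a $\sigma$-finite measure $\lambda$, and let $T:\Theta\to\mathbb R$ be arbitrary. Write $R(\theta,\delta)=E_\theta(\delta-T(\theta))^2$. A *prior* is a finitely supported probability measure on $\Theta$. We write $f_\mu$, $R(\mu,\delta)$ and $r(\mu)$ for averages over a prior $\mu$. For a probability density $g$ put

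$$I(\mu,g)=\int \frac{g^2}{f_\mu}\,d\lambda,\qquad h(\mu_0,\mu_1)=\min\{|T(\theta_0)-T(\theta_1)|:\theta_i\in\operatorname{supp}\mu_i\},$$

with $0/0=0$.

**THEOREM 1.** *Let $\mu_0,\mu_1$ be priors and let $g$ be a probability density with both $I(\mu_i,g)$ finite. If some estimator has $R(\theta,\delta)\le r(\theta)$ for all $\theta$, then*

$$h(\mu_0,\mu_1)\le\sqrt{I(\mu_0,g)\,r(\mu_0)}+\sqrt{I(\mu_1,g)\,r(\mu_1)}.\tag{2.1}$$

PROOF. Let $e_i$ be the distance from $\delta$ to $T(\operatorname{supp}\mu_i)$. Then $h(\mu_0,\mu_1)\le e_0+e_1$ and $\int e_i^2f_{\mu_i}\,d\lambda\le r(\mu_i)$. Integrate the first inequality against $g$ and apply Cauchy–Schwarz to each term. □

Point masses and $g=f_{\mu_1}$ give Theorem 1 of Brown and Low (1996).

Call $r:\Theta\to[0,\infty)$ *compatible* if (2.1) holds for all such $\mu_0,\mu_1,g$. To restate this condition we use a consequence of the minimax theorem of Fan (1953).

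**(F)** *Let $F_\theta$ be real, convex, lower semicontinuous functions on a nonempty compact convex subset of a Hausdorff topological vector space. If each prior $\pi$ admits a point $\phi$ with $\int F_\theta(\phi)\,\pi(d\theta)\le0$, then one point $\phi$ has $F_\theta(\phi)\le0$ for all $\theta$.*

**PROPOSITION 1.** *The following are equivalent.*

(a) *$r$ is compatible.*

(b) *For all priors $\mu_0,\mu_1$ and all $w_0,w_1>0$,*

$$h(\mu_0,\mu_1)^2\int\frac{w_0f_{\mu_0}\,w_1f_{\mu_1}}{w_0f_{\mu_0}+w_1f_{\mu_1}}\,d\lambda\le w_0r(\mu_0)+w_1r(\mu_1).\tag{2.2}$$

(c) *If $\Theta_0,\Theta_1\subset\Theta$ and the sets $T(\Theta_0)$, $T(\Theta_1)$ are at distance at least $h>0$, then some statistic $\phi$ with values in $[0,1]$ satisfies*

$$h^2E_\theta\phi^2\le r(\theta)\ \text{ on }\Theta_0,\qquad h^2E_\theta(1-\phi)^2\le r(\theta)\ \text{ on }\Theta_1.\tag{2.3}$$

PROOF. Assume (a) and let $H$ be the integral in (2.2). We may suppose $H>0$. Take $g$ to be the integrand divided by $H$. Then $I(\mu_0,g)/w_0+I(\mu_1,g)/w_1=1/H$, so (2.1) and Cauchy–Schwarz give (b).

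Assume (b). The $[0,1]$-valued statistics form a weak* compact convex subset of $L^\infty(\lambda)$. The function $E_\theta\phi^2=\sup_{0\le\psi\le1}E_\theta(2\phi\psi-\psi^2)$ is convex and lower semicontinuous, and so is $E_\theta(1-\phi)^2$. Write a prior on $\Theta_0\cup\Theta_1$ as $w_0\mu_0+w_1\mu_1$ with $\mu_i$ on $\Theta_i$. By (2.2), the average of (2.3) under this prior holds for $\phi=w_1f_{\mu_1}/(w_0f_{\mu_0}+w_1f_{\mu_1})$. If a weight vanishes, it holds for a constant $\phi$. Thus (F) gives (c).

Finally, (c) gives (a) on integrating $1=\phi+(1-\phi)$ against $g$ and using Cauchy–Schwarz. □

REMARK. Inequality (2.2) is the classical Bayes bound for a two-valued parameter. By (c), when $\Theta$ has two points, (2.1) describes the attainable risk bounds exactly, whatever the two distributions. The original inequality is attained, in its nontrivial range, only for likelihood ratios with values $0$ and $I$.

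## 3. The converse.

Now let $X_1,X_2,\ldots$ be i.i.d. from a dominated family. Say that $r$ is *compatible at $n$* if it is compatible for $X=(X_1,\ldots,X_n)$.

**THEOREM 2.** *Let $r$ be compatible at $n$.*

(i) *There is an estimator based on $n$ observations such that*

$$P_\theta(|\delta-T(\theta)|>x)\le144\,r(\theta)/x^2\qquad\text{for all }\theta\text{ and }x>0.$$

(ii) *For each $N\ge n+2$ there is an estimator based on $N$ observations such that*

$$R(\theta,\delta)\le1728\left(\frac N{N-n}\right)^2r(\theta)\qquad\text{for all }\theta.$$

(iii) *For each integer $k\ge3$ there is an estimator based on $kn$ observations such that, with an absolute constant $C$,*

$$R(\theta,\delta)\le\left(1+C\sqrt{\frac{\ln k}{k}}\right)r(\theta)\qquad\text{for all }\theta.$$

With $n=1$, part (i) covers every dominated experiment. For constant $r$ and bounded $T$, a bound of this kind is essentially contained in the binary search argument of Donoho and Liu (1991). Its tail is not integrable against $x\,dx$, so it does not bound the risk.

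The proof uses two lemmas. The first assembles tests into an estimator with almost no loss of accuracy. The second turns the tail bound into a moment bound.

### A. From tests to an estimator.

We score each candidate value by the tests that speak against it, an idea used by Birgé (2006).

Fix an integer $m\ge1$. Let $\lfloor x\rfloor_j$ and $\lceil x\rceil_j$ denote $x$ rounded down and up to $2^j\mathbb Z$. Let $\mathcal J(x)$ consist of the intervals

$$\big[\lceil x\rceil_j,\ \lceil x\rceil_j+i2^j\big],\qquad\big[\lfloor x\rfloor_j-i2^j,\ \lfloor x\rfloor_j\big],$$

for integers $j$ and $m\le i\le2m+1$. Their lengths form $2(m+2)$ geometric sequences of ratio $2$. Hence, for $y>0$,

$$\sum_{J\in\mathcal J(x),\ |J|>y}|J|^{-2}\le\frac{8(m+2)}{3y^2}.\tag{3.1}$$

Suppose a statistic $U_J\in[0,1]$ is given for each interval $J$ with dyadic endpoints. Put $e_J(x)=|J|U_J$ if $J$ lies to the right of $x$, and $e_J(x)=|J|(1-U_J)$ if it lies to the left. Let $V(x)=\sup_{J\in\mathcal J(x)}e_J(x)$.

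**LEMMA 1.** *There is a statistic $\delta$ with $|\delta-x|\le(1+2/m)V(x)$ for every real $x$.*

PROOF. Put $c=1+2/m$. Given $x<y$, choose $j$ with $(m+1)2^j\le y-x<(2m+2)2^j$. The interval $J=[\lceil x\rceil_j,\lfloor y\rfloor_j]$ has length $i2^j$, where

$$y-x-2^{j+1}<i2^j\le y-x.$$

Thus $m\le i\le2m+1$, so $J$ belongs to both $\mathcal J(x)$ and $\mathcal J(y)$. Therefore

$$y-x\le c|J|=c\{e_J(x)+e_J(y)\}\le cV(x)+cV(y).\tag{3.2}$$

Let $\delta=\sup_{x\in\mathbb Q}\{x-cV(x)\}$, or $\delta=0$ if $V$ is infinite on all of $\mathbb Q$. This is measurable. By (3.2) it is finite and satisfies the claim for rational $x$.

For irrational $x$, take a rational $x_l$ in the same open cell of the grid $2^{-l}\mathbb Z$. The two points have the same roundings for $j\ge-l$, so $V(x_l)\le\max\{V(x),(2m+1)2^{-l}\}$. Let $l\to\infty$. □

### B. From tails to moments.

The usual way to improve a tail bound is to take a median of independent copies [Nemirovsky and Yudin (1983)], which at least triples the sample. The following rule reduces to the median when $n=1$ and $N=3$, but needs only two extra observations for any $n$.

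We use the inequality of Loomis and Whitney (1949), in the form for product measures that follows from Finner (1992). If $Z_1,\ldots,Z_M$ are independent and the event $G_i$ is determined by $(Z_j)_{j\ne i}$, then

$$P\Big(\bigcap_iG_i\Big)^{M-1}\le\prod_iP(G_i).\tag{3.3}$$

**LEMMA 2.** *Let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose $\delta$ is based on $n$ observations and $P_\theta\{\ell(|\delta-T(\theta)|)>y\}\le a(\theta)/y$ for all $\theta$ and $y>0$. For $N\ge n+2$ there is an estimator $\delta^*$ based on $N$ observations with*

$$E_\theta\,\ell(|\delta^*-T(\theta)|)\le12\left(\frac N{N-n}\right)^2a(\theta)\qquad\text{for all }\theta.$$

PROOF. Let $b=\lfloor(N-n)/2\rfloor$ and split the sample into $M=\lceil N/b\rceil\ge3$ blocks of size at most $b$. For $i\ne j$, let $\delta_{ij}=\delta_{ji}$ be $\delta$ applied to the first $n$ observations outside blocks $i$ and $j$. Define

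$$\delta^*=\min_i\max_{j\ne i}\delta_{ij}.$$

Fix $\theta$, write $T=T(\theta)$, and let $\Delta=\min_i\max_{j\ne i}|\delta_{ij}-T|$, with the minimum attained at $i=l$. Row $l$ shows that $\delta^*\le T+\Delta$. Every row shares an entry with row $l$, so $\delta^*\ge T-\Delta$.

Let $G_i$ be the event that $\ell(|\delta_{ij}-T|)>y$ for some $j\ne i$. It does not involve block $i$. Its probability is at most $a'/y$, where $a'=(M-1)a(\theta)$. Since $\{\ell(\Delta)>y\}=\bigcap_iG_i$, (3.3) yields

$$E_\theta\,\ell(\Delta)\le\int_0^\infty\min\{1,(a'/y)^{M/(M-1)}\}\,dy=M(M-1)a(\theta).$$

Finally, $b\ge(N-n)/3$. Hence $M-1\le3N/(N-n)$ and $M\le4N/(N-n)$. □

PROOF OF THEOREM 2. For $J=[s,t]$ with dyadic endpoints, let $\phi_J$ satisfy (2.3) with $\Theta_0=\{T\le s\}$, $\Theta_1=\{T\ge t\}$ and $h=|J|$. When bounding errors at $\theta$, we write $T=T(\theta)$ and $r=r(\theta)$.

For (i), apply Lemma 1 with $m=4$ and $U_J=1\{\phi_J>1/2\}$. For $J\in\mathcal J(T)$, Markov's inequality gives $P_\theta(e_J(T)>0)\le4r/|J|^2$. Since $e_J(T)\le|J|$, (3.1) gives

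$$P_\theta(|\delta-T|>x)\le P_\theta(V(T)>2x/3)\le\frac{4r\cdot16}{(2x/3)^2}=\frac{144r}{x^2}.$$

Part (ii) follows from (i) and Lemma 2 with $\ell(x)=x^2$.

For (iii) we may assume $k\ge128$, since (ii) covers the other cases after enlarging $C$. Put

$$m=\big\lfloor\sqrt{k/(2\log_2k)}\big\rfloor\ge3,\qquad\eta=1/m,\qquad q=k\eta^2/2\ge\log_2k.$$

Let $\bar\phi_J$ be the average of $\phi_J$ over $k$ disjoint samples of size $n$. Let $U_J$ be $(\bar\phi_J-\eta)/(1-2\eta)$ truncated to $[0,1]$, and take $\delta$ from Lemma 1.

If $r=0$, then $V(T)=0$ almost surely. Otherwise put $\rho=\sqrt r/(1-2\eta)$. Let $J\in\mathcal J(T)$ lie to the right of $T$, with $|J|>\rho$, and put $p=\sqrt r/|J|<1$. Then $E_\theta\phi_J\le p$, and $e_J(T)>\rho$ implies $\bar\phi_J>p+\eta$. For $t>0$ we have $E_\theta e^{t\phi_J}\le\exp\{p(e^t-1)\}$. Taking $e^t=1+\eta/p$ gives

$$\begin{aligned}P_\theta(e_J(T)>\rho)&\le\exp\big[-k\{(p+\eta)\ln(1+\eta/p)-\eta\}\big]\\&\le(1+\eta/p)^{-k\eta/2}\le(1+1/p)^{-q}\le2^{4-q}p^4.\end{aligned}$$

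The last three steps use, in turn, $\ln(1+z)\ge2z/(2+z)$, the bound $(1+z)^\eta\le1+\eta z$, and $q\ge4$. Replacing $\phi_J$ by $1-\phi_J$ gives the same bound for intervals to the left of $T$. By (3.1) and $r\le\rho^2$,

$$E_\theta V(T)^2\le\rho^2+\sum_{J\in\mathcal J(T),\ |J|>\rho}|J|^2P_\theta(e_J(T)>\rho)\le\rho^2\left(1+\frac{43(m+2)}k\right).$$

Lemma 1 now gives

$$R(\theta,\delta)\le\left(\frac{m+2}{m-2}\right)^2\left(1+\frac{43(m+2)}k\right)r,$$

which proves (iii). □

REMARK. The proof uses (2.1) only for pairs of priors such that all values of $T$ under one lie below all values under the other.

### C. Sharpness.

Let $C(n,N)$ be the infimum of the constants $c$ with the following property: in every dominated i.i.d. model, for every $T$ and every $r$ compatible at $n$, some estimator based on $N$ observations has risk at most $cr$. Theorem 2 and the next result show that $C(n,N)$ is finite exactly when $N\ge n+2$. They also show that it tends to $1$ as $N/n\to\infty$ without ever reaching $1$.

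**PROPOSITION 2.** *For every $n\ge1$ we have $C(n,n+1)=\infty$, and*

$$C(n,N)\ge\frac n{528(N-n-1)}\quad(n+2\le N\le2n+1),\qquad C(n,kn)\ge1+\frac1{32k^2}\quad(k\ge1).$$

PROOF. Let $\Theta=\{0,1\}^L$, $T(\theta)=\sum_{j=1}^L2^j\theta_j$ and $p_j=4^{-j}$. An observation consists of $L$ independent bits. Bit $j$ equals $1$ with probability $p_j/n$ if $\theta_j=0$, and with probability $1-p_j^{1/n}$ if $\theta_j=1$.

With $n$ observations, let $\hat\theta_j$ be the largest observed value of bit $j$. It is wrong with probability at most $p_j$. If $|T(\hat\theta)-T(\theta)|\ge h/2$, then some coordinate with $2^{j+1}>h/2$ is wrong, and this has probability at most $64/(3h^2)$. Let $\phi$ indicate that $T(\hat\theta)$ is at distance at least $h/2$ from $T(\Theta_0)$. Then (2.3) holds with $r\equiv22$, so this $r$ is compatible at $n$.

Now take $N$ observations, where $n+1\le N\le2n+1$. The probabilities that bit $j$ equals $1$ exactly once, under $\theta_j=0$ and $\theta_j=1$, are

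$$a_j=\frac{Np_j}n\Big(1-\frac{p_j}n\Big)^{N-1}\ge\frac{p_j}2,\qquad b_j=N(1-p_j^{1/n})p_j^{(N-1)/n}\ge\frac34p_j^{(N-1)/n}.$$

Under the uniform prior the coordinates of $\theta$ are independent given the data. With $\tau=(N-n-1)/n$, the Bayes risk is therefore at least

$$\sum_{j=1}^L4^j\frac{a_jb_j}{2(a_j+b_j)}\ge\frac18\sum_{j=1}^L4^{-j\tau}.$$

As $L\to\infty$, this diverges if $\tau=0$. If $0<\tau\le1$, it tends to $1/\{8(4^\tau-1)\}\ge1/(24\tau)$. Dividing by $22$ proves the first two claims.

For the third, let $\gamma=1/(2k)$, $\Theta=\{0,1\}\times\{-1,1\}$ and $T(i,\sigma)=i\gamma+\sigma$. An observation is blank with probability $(1-\gamma)^{1/n}$ and equals $i$ otherwise.

We check (2.3) for $r\equiv1$. If $h\le2$, take $\phi\equiv1/2$. If $h>2$, the only nonempty sets to consider are $\{(0,-1)\}$ and $\{(1,1)\}$. Take $\phi=i$ when $i$ is seen and $\phi=1/2$ otherwise, and note that $(2+\gamma)^2(1-\gamma)/4\le1$.

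With $kn$ observations, the average risk over the four points is

$$1+\frac12\sum_{i=0}^1E_i(\delta-i\gamma)^2\ge1+\frac{\gamma^2(1-\gamma)^k}4\ge1+\frac1{32k^2}.\qquad\square$$

We have not determined the exact order of $C(n,N)$ as $N/n\to1$, or of $C(n,kn)-1$ as $k\to\infty$.

## 4. Adaptation.

For $r>0$ and $n$ observations, define

$$\mathcal A_n(r)=\inf_\delta\sup_\theta\frac{R(\theta,\delta)}{r(\theta)},\qquad\mathcal B_n(r)=\sup_{\mu_0,\mu_1,g}\frac{h(\mu_0,\mu_1)^2}{\big(\sqrt{I(\mu_0,g)r(\mu_0)}+\sqrt{I(\mu_1,g)r(\mu_1)}\big)^2}.$$

Thus $\mathcal B_n(r)$ is the best lower bound on $\mathcal A_n(r)$ that Theorem 1 can give.

**COROLLARY 1.** *In a dominated i.i.d. model, let $r_n$ be positive functions on $\Theta$.*

(a) *Suppose $r_{\lfloor n/2\rfloor}\le Kr_n$ for some $K$ and all large $n$. Then $\limsup\mathcal A_n(r_n)<\infty$ if and only if $\limsup\mathcal B_n(r_n)<\infty$.*

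(b) *Suppose $r_{\lfloor n/k\rfloor}/r_n\to1$ uniformly on $\Theta$ for each fixed $k$. Then $\limsup\mathcal A_n(r_n)=\limsup\mathcal B_n(r_n)$.*

PROOF. Theorem 1 gives $\mathcal B_n\le\mathcal A_n$. If $\mathcal B_{n'}(r_{n'})$ is finite, then $\mathcal B_{n'}(r_{n'})\,r_{n'}$ is compatible at $n'$. With $n'=\lfloor n/2\rfloor$, Theorem 2(ii) gives $\mathcal A_n(r_n)\le6912K\,\mathcal B_{n'}(r_{n'})$ for large $n$, which proves (a). For (b), apply Theorem 2(iii) with $n'=\lfloor n/k\rfloor$, and let first $n$ and then $k$ tend to infinity. □

Given classes $\Theta_\alpha$ covering $\Theta$ and target rates $\psi_n(\alpha)$, put $r_n(\theta)=\inf\{\psi_n(\alpha):\theta\in\Theta_\alpha\}$. If this is positive and satisfies the halving condition, (a) is a necessary and sufficient condition for one estimator sequence to attain all the rates, uniformly in $\alpha$. The classes need not be convex, nested or finite in number. Superefficiency is the case where one class is a single point. Part (b) says that for slowly varying rates, such as powers of $1/\ln n$, the inequality also gives the exact constant.

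The corollary covers density estimation, dominated regression models with random design, and the Gaussian white noise model. The last is equivalent, by sufficiency, to $n$ independent processes with unit noise level. The estimators come from a minimax theorem, and no claim is made about computing them.

## 5. Other losses and parameter spaces.

The arguments here use priors whose values of $T$ interlace. Let $\Pi$ be the posterior law of $T$ under a prior $\pi$, and let $A,B$ be sets at distance at least $h>0$. Since $\Pi(A)+\Pi(B)\le1$, (2.2) implies

$$h^2\,E\{\Pi(A)\Pi(B)\}\le\int_{\{T\in A\cup B\}}r\,d\pi.\tag{5.1}$$

The expectation equals $P(T\in A,\ T'\in B)$, where $T'$ is drawn from $\Pi$ independently of $T$ given the data.

### A. Nondecreasing losses.

Let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing with $\ell(0+)=0$. Call $r$ *$\ell$-compatible* if (2.1) always holds with left side $\sqrt{\ell(h(\mu_0,\mu_1)/2)}$. For point masses and $g=f_{\mu_1}$, this is Corollary 1 of Duchi and Ruan (2018).

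**THEOREM 3.** *In a dominated i.i.d. model with real $T$, every finite bound $r$ on $E_\theta\ell(|\delta-T(\theta)|)$ attained with $n$ observations is $\ell$-compatible at $n$. Conversely, if $r$ is $\ell$-compatible at $n$ and $N\ge n+2$, some estimator based on $N$ observations satisfies*

$$E_\theta\,\ell\left(\frac{|\delta-T(\theta)|}{20}\right)\le1152\left(\frac N{N-n}\right)^2r(\theta)\qquad\text{for all }\theta.$$

PROOF. For the first claim, repeat the proof of Theorem 1 using $\sqrt{\ell(e_0)}+\sqrt{\ell(e_1)}\ge\sqrt{\ell(h/2)}$. For the converse, note that the proof of Proposition 1 gives (2.2), and hence (5.1), with $\ell(h/2)$ in place of $h^2$.

Fix $a$ with $\ell(a)>0$. Cut the line into cells $[2ai,2a(i+1))$ and color them red or blue by independent fair coins. Let $A$ be the union of the cells $i$ for which $i$ and $i+1$ are red, and define $B$ likewise with blue. Then $A$ and $B$ are at distance at least $2a$, and each point lies in $A\cup B$ with probability $1/2$. If the cell indices of $y$ and $z$ differ by at least $2$, then $P(y\in A,z\in B)=1/16$.

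Averaging (5.1) over colorings shows that the indices of $T$ and $T'$ differ by at least $2$ with probability at most $8r(\pi)/\ell(a)$. The sequences of statistics $(\phi_i)_{i\in\mathbb Z}$ with $\phi_i\ge0$ and $\sum\phi_i\le1$ form a compact convex set in the product weak* topology. This set contains the posterior cell probabilities. So (F) gives one sequence such that, with $i$ the index of $T(\theta)$,

$$E_\theta(1-\phi_{i-1}-\phi_i-\phi_{i+1})\le8r(\theta)/\ell(a)\qquad\text{for all }\theta.$$

Let $\hat\imath$ be the least $i$ with $\phi_{i-1}+\phi_i+\phi_{i+1}>1/2$, or $0$ if there is none. Any two such indices differ by at most $2$. Let $K_a$ be the closure of the union of the five cells centered at $\hat\imath$. It has length $10a$, and by Markov's inequality

$$P_\theta(T(\theta)\notin K_a)\le16r(\theta)/\ell(a).\tag{5.2}$$

We combine scales by the method of Lepskii (1990). Group the numbers $a\in2^{\mathbb Z}$ with $\ell(a)>0$ according to $\lfloor\log_2\ell(a)\rfloor$. Each nonempty group has a least element because $\ell(0+)=0$. Let $S$ be the set of these elements. The compact intervals $Q_a=\bigcap_{a'\in S,\,a'\ge a}K_{a'}$, $a\in S$, are nested. Let $\delta$ be the least point common to all the nonempty $Q_a$, or $0$ if there are none.

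Suppose $\ell(|\delta-T|/20)>y>0$. Choose $a^*\in2^{\mathbb Z}$ with $|\delta-T|/20\le a^*<|\delta-T|/10$, and let $a\in S$ represent its group. Then $\ell(a)>y/2$ and $|\delta-T|>10a$, so $T\notin Q_a$. The values $\ell(a')$, $a'\in S$, lie in distinct dyadic ranges. Thus (5.2) gives

$$P_\theta\{\ell(|\delta-T|/20)>y\}\le\sum_{a'\in S,\ \ell(a')>y/2}\frac{16r(\theta)}{\ell(a')}\le\frac{96r(\theta)}y.$$

Apply Lemma 2 to the loss $\ell(\cdot/20)$. □

### B. Parameters in a metric space.

Let $T$ take values in a finite metric space $(Y,d)$ with at least two points, and use the loss $d^2$. Section 2 applies without change. Let $C(Y)$ be the infimum of the constants $c$ such that, in every dominated experiment and for every $T$ and compatible $r$, some randomized estimator satisfies

$$P_\theta\{d(\delta,T(\theta))\ge x\}\le c\,r(\theta)/x^2\qquad\text{for all }\theta\text{ and }x>0.$$

This is the best constant in the analogue of Theorem 2(i).

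Let $\kappa(Y)$ be the least $\kappa$ such that for each $x>0$ there are weights $w(A,B)\ge0$, on ordered pairs of disjoint nonempty subsets of $Y$, with

$$\sum_{A\cup B\ni y}w(A,B)\le\kappa\ \text{ for all }y,\qquad\sum_{A\ni y,\,B\ni z}w(A,B)\,d(A,B)^2\ge x^2\ \text{ if }d(y,z)\ge x.\tag{5.3}$$

This is a variant of the random zero sets of Arora, Lee and Naor (2008). The duality step below is of the kind used by Linial, London and Rabinovich (1995).

**THEOREM 4.** *For every such $Y$, we have $\kappa(Y)/8\le C(Y)\le48\kappa(Y)$. The supremum of $\kappa(Y)$ over finite subsets of Euclidean $\mathbb R^D$ lies between $D/512$ and $1366D$.*

PROOF. Write $\kappa=\kappa(Y)$. By (5.1) and (5.3), every prior satisfies $P(d(T,T')\ge x)\le\kappa r(\pi)/x^2$. Let $x_0$ be the least positive distance in $Y$ and $x_j=2^jx_0$. Applying (F) to randomized estimators gives $\delta_j$ with $P_\theta\{d(\delta_j,T)\ge x_j\}\le\kappa r(\theta)/x_j^2$ for all $\theta$.

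Let $\hat\jmath$ be the least $j\ge0$ with $d(\delta_j,\delta_l)<x_j+x_l$ for all $l\ge j$, and put $\delta=\delta_{\hat\jmath}$. Outside an event of probability at most $4\kappa r(\theta)/(3x_j^2)$, we have $d(\delta_l,T)<x_l$ for all $l\ge j$. In that case $\hat\jmath\le j$ and $d(\delta,T)<3x_j$, and moreover $\delta=T$ if $j=0$. Given $x$, choose $j$ with $3x_j\le x<6x_j$, or $j=0$ if $x<3x_0$. This gives $C(Y)\le48\kappa$.

For the lower bound, fix $0<x\le\operatorname{diam}Y$. By linear programming duality, the least $\kappa$ in (5.3) equals $x^2\sum_{y,z}c_{yz}$ for some $c,u\ge0$ such that $c_{yz}=0$ when $d(y,z)<x$, and

$$\sum_yu_y=1,\qquad d(A,B)^2\sum_{y\in A,\,z\in B}c_{yz}\le\sum_{y\in A\cup B}u_y\quad\text{for all }A,B.\tag{5.4}$$

Averaging with the transpose, we may take $c$ symmetric. Put $v_y=\sum_zc_{yz}$, $\Theta=\{y:v_y>0\}$, $T(y)=y$ and $r(y)=u_y/v_y$. Under $y$, observe the unordered pair $\{y,z\}$ with probability $c_{yz}/v_y$.

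To verify (2.2), let the two priors have disjoint supports $A,B$, and let $w_0\mu_0+w_1\mu_1$ give mass $t_yv_y$ to $y$. The integral in (2.2) is then at most $\sum_{y\in A,z\in B}c_{yz}\min(t_y,t_z)$. Apply (5.4) to $A\cap\{t>s\}$ and $B\cap\{t>s\}$, and integrate over $s>0$. This gives (2.2), so $r$ is compatible.

On observing $\{y,z\}$, any estimate is at distance at least $x/2$ from $y$ or from $z$. Hence

$$\frac12\sum_{y,z}c_{yz}\le\inf_\delta\sum_yv_yP_y\{d(\delta,y)\ge x/2\}\le\frac{4C(Y)}{x^2}.$$

Since $x$ was arbitrary, $\kappa(Y)\le8C(Y)$.

Now let $Y\subset\mathbb R^D$ and project onto a uniform random direction $\xi$. We have $E\xi_1^2=1/D$ and $E\xi_1^4\le3/D^2$. By the Paley–Zygmund inequality, two points at distance at least $x$ have projections at least $x/(2\sqrt D)$ apart with probability at least $3/16$. Color the line as in Theorem 3, with cells of length $x/(4\sqrt D)$, and pull the two sets back to $Y$. Their law, multiplied by $1366D$ and restricted to nonempty sets, satisfies (5.3) with $\kappa=1366D$.

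For the other direction, let $Z,Z'$ be independent standard normal vectors. The Gaussian Poincaré inequality gives $\operatorname{Var}f(Z)\le1$ for $1$-Lipschitz $f$, and Paley–Zygmund gives $P(|Z-Z'|^2\ge D)\ge1/12$. Approximate $Z$ closely in $L^2$ by a vector with finite range $Y$ and law $\nu$. We may arrange that $\operatorname{Var}_\nu f\le2$ for all such $f$, and that two independent draws from $\nu$ are at least $\sqrt D/2$ apart with probability at least $1/16$.

Chebyshev's inequality for $f=d(\cdot,A)$ gives $d(A,B)^2\min\{\nu(A),\nu(B)\}\le8$. Averaging (5.3) with $x=\sqrt D/2$, we obtain

$$\frac D{64}\le\sum w(A,B)\,d(A,B)^2\nu(A)\nu(B)\le8\sum w(A,B)\,\nu(A\cup B)\le8\kappa(Y).\qquad\square$$
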